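# Value-based Resource Matching beyond Monotone Values: A Complexity Classification for Water Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** During a drought, a water market matches sellers' water units to compatible buyers who value them at least as much. Adiga et al. showed that welfare can be maximized in polynomial time if each agent's successive units are monotone in value. We weaken this hypothesis in two ways. It suffices that the odd-numbered and the even-numbered units of each agent are separately monotone. If one side of the market is monotone, the other side may use a still larger class, which we call block-monotone. For classes of value functions closed under taking consecutive units and under increasing affine maps, every other case is strongly NP-hard. For the same classes, we also determine the complexity when minimum amounts of water are promised to single buyers or to a laminar family of buyer groups. All the algorithms are exact, deterministic, and polynomial in the number of water units.

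## 1 Introduction

### 1.1 Background

Water markets move scarce irrigation water to more valuable uses. In the model of Adiga et al. [1], each farmer trades water units in a fixed order and gives each unit a value. A unit can be sold only to a compatible buyer who values it at least as much as its seller does. The problem MaxWelfare asks for the trades with the largest total gain.

The main theorem of [1] (Theorem 4.1 there) solves MaxWelfare in polynomial time when sellers' values never fall and buyers' values never rise. The same paper shows NP-hardness when the buyers' values are unrestricted. This leaves a wide gap. Monotonicity fails as soon as one field needs a second unit of water before the first pays off. We determine which departures from monotonicity can be handled.

### 1.2 Contributions

Consider three conditions on a buyer's sequence of values. For a seller, apply them to the negated values.

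- *Monotone:* the sequence is non-increasing.
- *2-monotone:* the odd-numbered entries are non-increasing, and so are the even-numbered entries.
- *Block-monotone:* the sequence can be cut into single entries and increasing pairs so that both the block averages and the blocks' first entries are non-increasing.

Each class strictly contains the previous one. We prove polynomial-time solvability in the following cases.

| Lower bounds on water received | (Sellers, buyers) |
|---|---|
| None | (2-monotone, 2-monotone), (monotone, block-monotone), (block-monotone, monotone) |
| For single buyers | (2-monotone, 2-monotone), (monotone, block-monotone) |
| For a laminar family of buyer groups | (2-monotone, monotone) |

Suppose each side draws its sequences from a class closed under taking consecutive entries and under increasing affine maps. Then, in each row, every pair of classes not contained in a listed pair gives a strongly NP-hard problem.

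**Maximizing welfare without monotonicity.** The first row is Theorem 4.1. It contains the main theorem of [1] and, unless P = NP, cannot be extended to any further pair of such classes. The block-monotone case is the main technical contribution.

**Maximizing welfare with lower bounds.** The other two rows are Theorem 5.1. The second row extends [1, Corollary 5.2] to non-monotone values. In the third row, all group bounds hold exactly. Theorem 5.1 of [1] allows arbitrary groups, but meets their bounds only in expectation.

## 2 Related work

The model, the resources–needs graph, and the idea of moving a trade to an earlier unit come from Adiga et al. [1]. Liu et al. [9] study water trading with linear values and a minimum volume per transaction. Deligkas, Melissourgos and Spirakis [3] use weighted matching in markets where buyers want bundles of two items. Deza and Onn [4] minimize a sum of convex functions of the degrees of a subgraph, which corresponds to monotone values.

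The closest techniques come from the general factor problem, in which each node has a list of allowed degrees. Cornuéjols [2] solved it when no list skips two consecutive integers. Dudycz and Paluch [5] solved the weighted version by a local search that makes large changes at only two nodes. Kobayashi [7] simplified their key lemma and extended it to valuated jump systems. Shao and Živný [10] obtained a strongly polynomial algorithm for subcubic graphs by relaxing one constraint at a time and restoring optimality with a single search. A strongly polynomial algorithm for arbitrary graphs appears in [11]. We borrow the local search of [5] and the incremental strategy of [10]. Our matching gadgets are of the standard kind used for parity constraints [2].

In those factor problems, a node restricts only how many edges it receives. Here it also matters which edges it receives. A buyer with values $(5,2,6,1,7)$ can use five units of costs $3,3,3,1,1$, but cannot use the three units of cost $3$ on their own. We therefore extend the lemma of [5, 7] to constraints that distinguish among edges (Lemma 4.4). The same feature is behind several of our hardness results.

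## 3 Preliminaries

**Agents, units, and assignments.** There are sellers $S$, buyers $B$, and a bipartite compatibility graph between them. Agent $a$ has units $1,\dots,\gamma_a$, where $\gamma_a\ge1$, with rational values $f_a(1),\dots,f_a(\gamma_a)$. We call sellers' values *costs* and put $U=\sum_a\gamma_a$.

An *assignment* is a matching between units of sellers and units of compatible buyers. It is *valid* if:

1. whenever unit $i$ of seller $s$ is matched to unit $j$ of buyer $b$, we have $f_b(j)\ge f_s(i)$ (the *price condition*);
2. the matched units of each agent $a$ are $1,\dots,k_a$ for some $k_a\ge0$, called the *size* of $a$.

Its *welfare* is the sum of $f_b(j)-f_s(i)$ over matched pairs. Adding one constant to all values changes neither validity nor welfare, so we allow negative values.

**Profiles.** The *profile* of a buyer is $v_b=f_b$, and that of a seller is $v_s=-f_s$. Write $V_a(k)=\sum_{j\le k}v_a(j)$. The price condition becomes $v_b(j)+v_s(i)\ge0$, and welfare is $\sum_aV_a(k_a)$. Thus the two sides play symmetric roles.

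A *window* is a nonempty stretch of consecutive entries. A nonempty class of profiles is *closed* if it is closed under taking windows and under the maps $v\mapsto\alpha v+\beta$ with rational $\alpha>0$ and $\beta$.

**Blocks.** A profile is *monotone* if $v(j)\ge v(j+1)$ for all $j$, and *2-monotone* if $v(j)\ge v(j+2)$ for all $j$. It is *block-monotone* if it can be cut into consecutive blocks such that:

- each block is a single entry or a strictly increasing pair;
- the averages of the blocks are non-increasing;
- the first entries of the blocks are non-increasing.

In a pair, the first unit is *low* and the second is *high*. Let $\lambda(j)$ be the average of the block containing $j$. A size $m$ is a *boundary* if $m=0$ or unit $m$ is not low. A block-monotone profile has the following properties.

- **(B1)** $\lambda$ is non-increasing. Also $v(j)\ge\lambda(j)$ unless $j$ is low, and $v(j)\le\lambda(j)$ unless $j$ is high.
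- **(B2)** If unit $k$ is not high, then $v(j)\ge v(k)$ for all $j\le k$.
- **(B3)** If $x<m<y$ and $m$ is a boundary, then $(m,V(m))$ lies on or above the chord from $(x,V(x))$ to $(y,V(y))$.

The first two are immediate. For (B3), interpolate $V$ linearly between boundaries. The result is concave and is at least $V$. By (B1), unit $j$ is low exactly when $v(j)<v(j+1)$, so the blocks are easy to find.

**Lemma 3.1.** *A profile is block-monotone if and only if it has no window of either of these types:*

- **(W1)** *a window of length at least three in which every proper nonempty prefix has a smaller average than the whole window;*
- **(W2)** *a window of length three whose first entry is smaller than both other entries.*

*Proof.* In a block-monotone profile, a window of length at least three has an interior boundary, so (B3) excludes (W1). If $v(j)<v(j+1)$, then $j$ is low and $v(j)\ge v(j+2)$, which excludes (W2).

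Conversely, cut the profile wherever $V$ meets its least concave majorant. The block averages are non-increasing, and each proper prefix of a block has a smaller average than the block. Without (W1), the blocks are single entries or increasing pairs. A single entry is at least the next block's average, and hence at least its first entry. Without (W2), the first entry of a pair is also at least that of the next block. ∎

It follows that all three classes are closed. A 2-monotone profile clearly avoids (W2). It also avoids (W1): if such a window had average $\mu$, all its odd-numbered entries would be below $\mu$, and entries $2i-1$ and $2i$ would always sum to less than $2\mu$. So 2-monotone profiles are block-monotone. The profiles $(1,2)$ and $(2,1,3)$ show that the three classes differ.

**Weighted matching.** A maximum-weight matching in a graph with $n$ nodes can be found with $O(n^3)$ arithmetic operations [8]. We may require it to cover a given set of nodes, or learn that this is impossible, by adding a large bonus for each such node. All running times below count arithmetic operations.

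## 4 Maximizing welfare

### 4.1 Problem Definition

**Problem 1 (MaxWelfare [1]).** Given the agents, their values, and the compatibility graph, find a valid assignment of maximum welfare.

**Theorem 4.1.**

*(a) If every profile is 2-monotone, MaxWelfare can be solved in $O(U^3)$ time.*

*(b) If the profiles on one side are monotone and those on the other side are block-monotone, MaxWelfare can be solved in $O(U^5)$ time.*

*(c) Let $\mathcal P_S$ and $\mathcal P_B$ be closed classes that together satisfy neither the hypothesis of (a) nor that of (b). Then MaxWelfare is strongly NP-hard for seller profiles in $\mathcal P_S$ and buyer profiles in $\mathcal P_B$.*

### 4.2 2-Monotone Value Functions

*Proof of Theorem 4.1(a).* Start with the resources–needs graph of [1]. Its nodes are the units. Two units of compatible agents are joined by a *trade edge* if they satisfy the price condition, and the weight of this edge is the gain from the trade.

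For each agent $a$, add a *spare node* and the following *idle edges* of weight zero. Join any two units of $a$ whose indices have opposite parity. Join the spare node to each unit of $a$ whose index has the parity of $\gamma_a$. Find a maximum-weight matching that covers all units.

Every valid assignment extends to such a matching of the same weight. For each agent, match $k_a+1$ with $k_a+2$, and so on. If unit $\gamma_a$ remains, match it to the spare node.

Conversely, suppose that idle edges cover $t$ units of $a$. Exactly $\lceil t/2\rceil$ of them have the parity of $\gamma_a$, as is true of the last $t$ units. So the trading units of $a$ have the same numbers of odd and even indices as $\{1,\dots,\gamma_a-t\}$. Within each parity, move the trades, in order, to the earliest units. By 2-monotonicity, no profile entry used in a trade decreases. The resulting assignment is valid, and its welfare is at least the weight of the matching.

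The graph has at most $2U$ nodes, which gives the time bound. ∎

### 4.3 Block-Monotone Value Functions

By symmetry, let the sellers be monotone. Replace each seller by one-unit sellers, one for each of its units. This does not change the optimum. Indeed, the sales of an original seller can afterwards be moved, in order, to its earliest units without raising any cost. For the rest of this subsection, every seller has one unit.

**Plans.** A *plan* is an assignment in which the matched units of each buyer form a prefix, and the price condition holds at all low units. Every valid assignment is a plan. The next lemma shows that this relaxation does not raise the optimum.

**Lemma 4.2.** *In an optimal plan, the sellers of each buyer can be permuted to give a valid assignment with the following properties. For each buyer of size $k\ge1$:*

- **(N1)** *all its sellers cost at most $v(k)$;*
- **(N2)** *all its sellers, except possibly the one at unit $k$, cost at most $\lambda(k)$.*

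*Proof.* A buyer can always drop its most expensive seller. If that seller is not at unit $k$, the seller at unit $k$ takes its place. This leaves a plan in which the buyer has size $k-1$, so optimality gives (N1). If unit $k$ is not high, then (N2) follows from (B1), and the price condition follows from (B2).

Suppose unit $k$ is high. Dropping twice shows that the two largest costs sum to at most $v(k-1)+v(k)=2\lambda(k)$. So the second largest is at most $\lambda(k)$. Swap the most expensive seller into unit $k$. The result is a plan satisfying (N2). The price condition holds at low units by definition, and at unit $k$ by (N1). At any other unit $j<k$, it holds because $v(j)\ge\lambda(j)\ge\lambda(k)$. ∎

**Linked sizes.** Two sizes $x\le y$ of a buyer are *linked* if units $x+1,\dots,y$ form a possibly empty sequence of whole pairs. This is an equivalence relation, and its classes have the form $\{\alpha,\alpha+2,\dots,\beta\}$.

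**Lemma 4.3.** *For each buyer $b$, fix linked sizes $\alpha_b\le\beta_b$. In $O(U^3)$ time we can find a best plan with $k_b\in\{\alpha_b,\alpha_b+2,\dots,\beta_b\}$ for all $b$, or learn that none exists.*

*Proof.* Keep the sellers and the first $\beta_b$ units of each buyer $b$. Include every trade permitted in a plan as an edge, weighted by its gain. Join the two units of each pair after unit $\alpha_b$ by an idle edge of weight zero. Find a maximum-weight matching that covers all the buyer units kept.

Each plan with the prescribed sizes extends to such a matching. Conversely, in such a matching, each pair after $\alpha_b$ is idle or trades both of its units. Move the trades, pair by pair and in order, to the earliest pairs after $\alpha_b$. Neither a low value nor a pair's total decreases. So we obtain a plan whose welfare is at least the weight of the matching. ∎

**Rules.** To compare two plans, we need an exchange lemma. Let $\delta$ be a set of $d\ge1$ elements. An *upper rule* on $\delta$ consists of a size set $R\subseteq\{0,\dots,d\}$ and a set $C\subseteq\delta$ of *marked* elements. With $K=d-2|C|$, we require:

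- $0,d\in R$, and $R$ does not miss two consecutive integers of $[0,d]$;
- $K\ge0$, and $K+1,K+3,\dots,d-1\notin R$. (This list is empty if $C=\emptyset$.)

The rule *allows* a set $Z\subseteq\delta$ if
$$|Z|\in R\quad\text{and}\quad |Z|\le K+2|Z\cap C|.\tag{1}$$

The *mirror* of an upper rule allows the complements of these sets, and is called a *lower rule*. Its size set is $\{d-m:m\in R\}$. A rule with no marks is both upper and lower. A *step* of a rule is a pair of consecutive integers in its size set.

Now let $D$ be a multigraph with edge set $E$, possibly with loops and without isolated nodes. Suppose that each node has a rule on its edge ends. The *trace* of $I\subseteq E$ at a node is the set of ends of $I$ there. Call $I$ *feasible* if all its traces are allowed, and *proper* if $\emptyset\ne I\ne E$.

**Lemma 4.4.** *Suppose the rules have at least three steps in total. For any weights $w:E\to\mathbb R$ with $w(E)\ge0$, some proper feasible set $I$ has $w(I)\ge0$.*

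Without marks, this is essentially the lemma of Dudycz and Paluch, in the form given in [7, Lemma 3.1]. Section A.1 of the supplement proves the general statement from scratch.

**Lemma 4.5.** *Let $M$ be an optimal plan for the market without a seller $z$. The market with $z$ has an optimal plan in which all buyers, except at most one, have sizes linked to their sizes in $M$.*

*Proof.* We may assume that adding $z$ raises the optimum by some $\Delta>0$. Then every new optimal plan uses $z$. Choose one, $M'$, that minimizes $\sum_a|k'_a-k_a|$, where $k$ and $k'$ are the sizes in $M$ and $M'$. Apply Lemma 4.2 to both plans. This changes no size.

*The multigraph.* Call a unit *open* if exactly one of $M,M'$ covers it. The symmetric difference of the two matchings consists of cycles and paths, and the ends of the paths are the open units. Form a multigraph $D$ on the agents whose sizes change, with one edge for each path. The edge ends at agent $a$ are its $d_a=|k'_a-k_a|$ open units.

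For $I\subseteq E$, let $M_I$ be the matching obtained by switching $M$ along the paths in $I$. It covers every unit covered by both $M$ and $M'$. If it covers an open unit of a buyer, that unit has the same seller as in the plan where the buyer's size is larger.

*The rules.* Give each seller in $D$ the unmarked rule with size set $\{0,1\}$. For a buyer in $D$, let $x<y$ be its two sizes, and let $x^*$ be the smallest size in $[x,y]$ linked to $y$. Define an upper rule on its open units by
$$R=\{0,y-x\}\cup\{m-x: x<m<y,\ m\text{ a boundary}\},\qquad C=\{\text{low units in }(x^*,y]\}.$$
Here $K=x^*-x$. Use this rule in $D$ if $k'_b>k_b$, and use its mirror otherwise. In both cases, if $I$ is feasible, the upper rule allows the set $Z$ of the buyer's open units covered by $M_I$.

*Feasible sets give plans.* We claim that the sellers of $Z$ can be placed on units $x+1,\dots,m$, where $m=x+|Z|$, so that the price condition holds at low units. This is clear if $m=x$ or $m=y$. Otherwise $m$ is a boundary and $y-x\ge2$. If unit $y$ is not high, any placement works, by (N1) and (B2).

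Suppose unit $y$ is high. Then $x^*\le y-2$, and $x^*$ is a boundary. Place the sellers as follows.

1. If $y\in Z$, put its seller on unit $m$, which is not low.
2. There are $j=\max\{0,(m-x^*)/2\}$ low units in $(x^*,m]$, and (1) gives $j\le|Z\cap C|$. Fill them, in order, with the sellers of the first $j$ units of $Z\cap C$. Each of these sellers stays in place or moves to an earlier low unit, so (B2) preserves its price condition.
3. Place the remaining sellers arbitrarily.

It remains to check a low unit $i$ in $(x,x^*]$. As $x^*$ is a boundary, $x<i<x^*$. Unit $x^*$ is then not high, by the minimality of $x^*$, so it forms a block by itself. Therefore
$$v(i)\ge v(x^*)=\lambda(x^*)\ge\lambda(y),$$
and (N2) gives the price condition. This proves the claim. Let $P_I$ be the plan obtained by rearranging every buyer in this way.

*The weights.* Give each edge end at agent $a$ the weight $(V_a(k'_a)-V_a(k_a))/d_a$. Let $\omega(e)$ be the sum over the two ends of $e$. Then $\omega(E)=\Delta$. In $P_I$, each agent's size is $k_a$, $k'_a$, or a boundary between them. Hence (B3) gives
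$$\operatorname{welfare}(P_I)\ge\operatorname{welfare}(M)+\omega(I)\qquad\text{for every feasible }I.\tag{2}$$

Suppose two buyers have sizes that are not linked. Each of their rules has a step, and so does the rule of $z$. There are thus at least three steps, and $|E|\ge2$.

Let $e^*$ be the edge at $z$. Choose $\eta>0$ smaller than every positive difference between the welfares of two plans. Put
$$w(e^*)=\omega(e^*)-\Delta+\eta,\qquad w(e)=\omega(e)-\frac{\eta}{|E|-1}\quad(e\ne e^*).$$
Then $w(E)=0$, so Lemma 4.4 gives a proper feasible $I$ with $w(I)\ge0$.

If $e^*\notin I$, then $\omega(I)>0$. By (2), $P_I$ beats $M$ without using $z$, which is impossible. If $e^*\in I$, then $\omega(I)\ge\Delta-\eta$, so $P_I$ is optimal. Its sizes differ from those of $M$ by a total of $2|I|<2|E|$. This contradicts the choice of $M'$. ∎

**Algorithm 1** (monotone sellers and block-monotone buyers).

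1. Split the sellers into one-unit sellers. Begin with no sellers in the market and with the empty plan $M$.
2. Add the sellers one at a time. After each addition:
   - For each buyer $b$ and each $m\in\{0,\dots,\gamma_b\}$, use Lemma 4.3 to find a best plan in which $b$ has size $m$ and every other buyer has a size linked to its size in $M$.
   - Replace $M$ by the best plan found.
3. Rearrange $M$ as in Lemma 4.2. Move the sales of each original seller to its earliest units, and output the result.

*Proof of Theorem 4.1(b).* By Lemma 4.5 and induction, $M$ is an optimal plan after each addition. By Lemma 4.2, the output is an optimal valid assignment. There are at most $U$ additions, and each calls Lemma 4.3 at most $2U$ times. ∎

### 4.4 The Remaining Value Functions

Theorem 4.1(c) is proved in Section A.2 of the supplement by reductions from multidimensional matching. Each of the windows (W1) and (W2) yields a buyer that profits only from a whole tuple of sellers. A violation of 2-monotonicity does the same when the other side is not monotone.

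## 5 Resource matching with fairness

### 5.1 Problem Definition

**Problem 2 (MaxWelfareFair [1]).** In addition to the market, we are given a family $\mathcal L$ of nonempty sets of buyers and an integer $r(L)$ for each $L\in\mathcal L$. Find a valid assignment of maximum welfare in which each $L$ receives at least $r(L)$ units in total, or report that none exists.

The family is *laminar* if any two of its sets are disjoint or nested. For arbitrary families, even feasibility is NP-complete [1].

**Theorem 5.1.** *Let the sellers' and buyers' profiles come from closed classes $\mathcal P_S$ and $\mathcal P_B$.*

*(a) Suppose all sets in $\mathcal L$ are singletons. MaxWelfareFair is solvable in polynomial time if both classes are 2-monotone, or if $\mathcal P_S$ is monotone and $\mathcal P_B$ is block-monotone. Otherwise it is strongly NP-hard.*

*(b) Suppose $\mathcal L$ is laminar. MaxWelfareFair is solvable in polynomial time if $\mathcal P_S$ is 2-monotone and $\mathcal P_B$ is monotone. Otherwise it is strongly NP-hard, even for disjoint sets.*

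### 5.2 Algorithms

We may assume that $r(L)\le\sum_{b\in L}\gamma_b$ for all $L$, since otherwise the instance is infeasible.

**Single buyers, 2-monotone profiles.** In the graph of Section 4.2, delete the idle edges at the first $r(\{b\})$ units of each constrained buyer $b$. Every valid assignment that meets the bounds still extends to a matching covering all units. Conversely, in such a matching $b$ trades at least $r(\{b\})$ units, and moving the trades preserves their number.

**Single buyers, block-monotone profiles.** Split the monotone sellers into one-unit sellers. Replace each of the first $r(\{b\})$ units of $b$ by a new one-unit buyer. Make it compatible with exactly those sellers that are compatible with $b$ and cost at most the unit's value. Then raise its value by a constant larger than $2\sum_{a,j}|f_a(j)|$.

The remaining units of $b$, if any, form a block-monotone buyer by Lemma 3.1. Valid assignments that serve all the new buyers correspond exactly to valid assignments that meet the bounds. An optimal assignment serves all the new buyers whenever this is possible. So Algorithm 1 solves the problem.

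**Laminar families.** Use the graph of Section 4.2, with spare nodes and idle edges for the sellers only. If $B\notin\mathcal L$, add it with bound zero. The sets then form a tree under inclusion.

For each $L$, create $\kappa(L)=\sum_{b\in L}\gamma_b-r(L)$ *tokens*. A token is an edge between two new nodes, its *entrance* and its *exit*. Join each entrance of $L$ to all units of the buyers whose smallest set is $L$, and to all exits of the children of $L$. These edges and the tokens have weight zero. Find a maximum-weight matching that covers every node, except possibly the spare nodes and the exits of $B$.

Call a token *used* if its own edge is not in the matching. For $L\ne B$, the exit of each used token is matched to an entrance of the parent of $L$. By induction up the tree, the number of used tokens of $L$ equals the number of its buyers' units that do not trade. This number is at most $\kappa(L)$, so every bound holds. Moving the trades to earlier units, within each parity for sellers and in order for buyers, gives a valid assignment. It preserves all sizes and does not lower welfare.

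Conversely, a valid assignment that meets the bounds extends to such a matching: allocate the tokens from the leaves upward. The graph has $O(U^2)$ nodes.

This proves the algorithmic statements of Theorem 5.1. The hardness statements are proved in Section B of the supplement.

## 6 Future Work

Our running times are polynomial in the number of units, and we do not treat compactly encoded value functions. The bound $O(U^5)$ may be reducible. We have not studied approximation for the hard classes. The reductions use general compatibility graphs, so larger classes of values may be tractable on the graphs that arise from river systems.

---

# Technical Supplement

## A Additional Material for Section 4

### A.1 Proof of Lemma 4.4

By (1), a lower rule with size set $R$ and marks $C$ allows $Z$ exactly when $|Z|\in R$ and $2|Z\cap C|\le|Z|$. It has $2|C|\le d$, and its size set contains no odd number below $2|C|$. Every rule allows $\emptyset$ and $\delta$. We need three more facts.

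**(F1)** *In an upper rule, every step lies in $[0,K]$. Hence, if $\{s,s+1\}$ is a step, every set whose size is in $R\cap[0,s+1]$ is allowed.* This holds because $K+1,K+3,\dots,d-1\notin R$.

**(F2)** *If a rule has no step, then $\delta$ can be split into pairs so that every union of pairs is allowed.* Here $d$ is even and $R$ consists of the even sizes. Choose pairs that each contain at most one mark. Then at most half of any union of pairs is marked, and the same is true of its complement.

**(F3)** *If a rule allows $Z\ne\emptyset$, there is a rule on $Z$ with size set $R\cap[0,|Z|]$ that allows only sets allowed by the original rule.* For a lower rule, keep the marks $C\cap Z$. For an upper rule with $|Z|\le K$, use no marks. Otherwise $|Z|=K+2j$ with $j\le|Z\cap C|$. Keep $j$ of the marks in $Z$, which leaves $K$ unchanged.

Suppose the lemma is false. Choose a counterexample with the fewest edges and, subject to that, the most nodes. By lowering one weight, assume $w(E)=0$. Then
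$$\text{every proper feasible set has negative weight.}\tag{3}$$
In particular, a proper set and its complement cannot both be feasible. Mirroring every rule and negating $w$ gives another such counterexample. This is the symmetry used below.

**Claim 1.** *$D$ is connected, and every node has a step.*

If $D$ were disconnected, the edges of one component and their complement would both be proper and feasible.

Suppose a node has no step. If its degree exceeds two, use (F2) to split it into nodes of degree two with size set $\{0,2\}$. This gives a counterexample with more nodes. If its degree is two, its two ends belong to different edges, since $D$ is connected and has a step. Merge these edges and add their weights, as in [7, Claim 4.1]. This gives a counterexample with fewer edges. □

Call a node of degree $d$ *top-even* if $d-1\notin R$, and *bottom-even* if $1\notin R$. By Claim 1, such nodes have $d\ge3$. Call a pair of ends at a node *admissible* if the rule has no marks, or if exactly one of the two ends is marked. The admissible pairs form a connected graph on the ends at that node.

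**Claim 2.** *Let $u$ be a top-even node with an upper rule. Then $u$ is not bottom-even. For every admissible pair $\pi$ at $u$, there is a closed trail whose trace at $u$ is $\pi$ and whose other nodes are all bottom-even.*

Let $(R,C)$ be the rule at $u$. Move the ends in $\pi$ to a new unmarked node with size set $\{0,2\}$. Give the rest of $u$ the upper rule $(R\setminus\{d\},C\setminus\pi)$. If $C\ne\emptyset$, this leaves $K$ unchanged. The number of steps is the same and there are more nodes. So the new instance has a proper feasible set of nonnegative weight.

Let $Z$ be the trace of this set at the original node $u$, and let $m=|Z|$. By (3), the original rule does not allow $Z$. It does allow every set allowed by the new rule at $u$, so $\pi\subseteq Z$ and $m-2\in R$. The inequality in (1) holds for $Z$: if there are marks, adding $\pi$ raises both sides by two, and otherwise it is automatic. Thus $m\notin R$, and so $m-1\in R$. By (F1), the original rule allows every set with size in $R\cap[0,m-1]$.

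Choose an inclusion-minimal set $J$ of nonnegative weight that has trace $Z$ at $u$ and is allowed at all other nodes of $D$. It is proper, because $m\notin R$. Regard $J$ as a multigraph. At $u$, use the unmarked rule with size set $(R\cap[0,m])\cup\{m\}$. At its other nodes, use the rules from (F3).

The rule at $u$ has the steps $\{m-2,m-1\}$ and $\{m-1,m\}$. Suppose there is a third step anywhere in $J$. Since $J$ has fewer edges than $D$, the lemma gives a proper feasible $J'\subset J$ of nonnegative weight. If its trace at $u$ is $Z$, this contradicts the minimality of $J$. Otherwise $J'$ is feasible in $D$, contrary to (3). So there is no third step.

Pair the ends of $J$ at every node other than $u$, using (F2). Following these pairs splits $J$ into closed trails. Each has zero or two ends at $u$ and is allowed at every other node. Those that avoid $u$ have negative weight by (3). Hence some trail $T$ with two ends at $u$ has nonnegative weight, and its trace at $u$ is not allowed in $D$.

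The set $R\cap[0,m-2]$ has no step, so it equals $\{0,2,\dots,m-2\}$. If $m>2$, all sets of size two would be allowed at $u$. Therefore $m=2$, the trace of $T$ is $Z=\pi$, and $1\in R$. Every other node of $T$ has a restricted rule without steps, so it is bottom-even. □

By Claim 2 and its mirror, no node is both top-even and bottom-even. A node with a marked lower rule is bottom-even. So every top-even node has an upper rule, and likewise every bottom-even node has a lower rule.

**Claim 3.** *No node is top-even or bottom-even.*

By symmetry, suppose $u$ is top-even. If $u$ had a loop, Claim 2 would force every admissible pair containing one of its ends to contain the other. This is impossible, since the graph of admissible pairs is connected and $d\ge3$. Claim 2 now shows that every edge at a top-even node leads to a bottom-even node. By symmetry, every edge at a bottom-even node leads to a top-even node.

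Each trail in Claim 2 therefore consists of two parallel edges. Since the graph of admissible pairs is connected, all edges at $u$ lead to one node $u'$. In the same way, all edges at $u'$ lead to $u$. So $D$ consists of $d$ parallel edges between $u$ and $u'$.

One of these nodes has at least two steps, and by symmetry we may take it to be $u$. Its highest step $\{s,s+1\}$ satisfies $0<s<s+1<d$. By (F1), $u$ allows all sets of these two sizes. One of these sizes, say $m$, lies in the size set of $u'$.

Let $C'$ be the marks at $u'$. Since $2|C'|\le d$, we can order the edges cyclically so that no two of these marks are adjacent. Then $u'$ allows any $m$ consecutive edges. Indeed, if $m$ is even they contain at most $m/2$ marks, and if $m$ is odd then $m>2|C'|$. These $d$ proper feasible sets have average weight $(m/d)\,w(E)=0$, contrary to (3). □

By Claim 3, every rule is unmarked and allows the sizes $1$ and $d-1$. A single edge accounts for at most two steps, so $|E|\ge2$. If some edge $e$ were not a loop, both $\{e\}$ and its complement would be proper and feasible. So $D$ is a single node with $d/2$ loops.

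This node has a step other than $\{0,1\}$ and $\{d-1,d\}$. That step contains an even size $m$ with $0<m<d$. The $m/2$ heaviest loops form a proper feasible set of nonnegative weight. This contradicts (3) and proves the lemma. ∎

### A.2 Proof of Theorem 4.1(c)

Up to exchanging the two sides, one of three cases holds.

1. $\mathcal P_B$ contains a profile $(f_1,\dots,f_d)$ of type (W1).
2. $\mathcal P_B$ contains a profile $(f_1,f_2,f_3)$ with $f_1<\min\{f_2,f_3\}$.
3. $\mathcal P_B$ contains a profile $(f_1,f_2,f_3)$ with $f_2\le f_1<f_3$, and $\mathcal P_S$ is not monotone.

Indeed, if some profile is not block-monotone, Lemma 3.1 gives Case 1 or Case 2. Otherwise, since (a) does not apply, some window has $f_1<f_3$. It is not of type (W2), so $f_2\le f_1$. Since (b) does not apply, the class on the other side is not monotone.

In Cases 2 and 3, put $d=3$. Let $\mu$ be the average of $f_1,\dots,f_d$. Every closed class contains all one-unit profiles. A closed class that is not monotone also contains all strictly increasing two-unit profiles.

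**The reduction.** An instance of $d$-dimensional matching consists of disjoint sets $X_1,\dots,X_d$ of size $n$ and a set of tuples in $X_1\times\dots\times X_d$. It asks whether there are $n$ disjoint tuples. This is NP-complete for $d=3$ [6], and for each fixed $d>3$ by copying a coordinate.

For each element, create a seller and a one-unit *outside buyer* compatible only with that seller. For each tuple, create a *tuple buyer* with values $f_1,\dots,f_d$, compatible with the sellers of its elements.

For the analysis, give each seller unit a *nominal price*. A seller's surplus is the total nominal price of its sold units minus their cost. A buyer's surplus is its total value minus the nominal prices of the units it receives. Welfare is the sum of all surpluses. For a small fixed rational $\varepsilon>0$, we arrange three properties.

- In every valid assignment, each outside buyer has surplus zero.
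- In every valid assignment, a tuple buyer has surplus $\varepsilon$ if it receives the first unit of each of its $d$ sellers, and at most zero otherwise.
- Any $n$ disjoint tuples can be served in this way by a valid assignment in which every seller has its largest possible surplus.

Let $W_0$ be the sum of these largest seller surpluses. Then welfare at least $W_0+n\varepsilon$ is attainable exactly when there are $n$ disjoint tuples.

**Case 1.** Each seller has one unit of cost $\min_jf_j$. Its nominal price, and the value of its outside buyer, are $\mu-\varepsilon/d$. For small $\varepsilon$, this exceeds the cost.

A tuple buyer with $t$ units has surplus $f_1+\dots+f_t-t\mu+t\varepsilon/d$. This equals $\varepsilon$ when $t=d$. By (W1), it is negative for $0<t<d$ and small $\varepsilon$. The price condition always holds, so all three properties follow.

**Case 2.** Choose $\tau$ with $f_1<\tau<\min\{f_2,f_3\}$. Each seller has one unit. For $X_1$, its cost is $f_1$ and its nominal price is $3\mu-2\tau-\varepsilon>f_1$. For $X_2$ and $X_3$, both its cost and its nominal price are $\tau$. The value of each outside buyer equals its seller's nominal price.

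By the price condition, a tuple buyer's first unit must come from $X_1$. With one, two, or three units, its surplus is respectively
$$2\tau-f_2-f_3+\varepsilon,\qquad \tau-f_3+\varepsilon,\qquad\varepsilon.$$
The first two are negative for small $\varepsilon$. Serving unit $j$ from $X_j$ is valid and gives the third property.

**Case 3.** Choose $q,q'$ with $\max\{f_1,\mu\}<q<q'<f_3$, and let $\varepsilon<q'-q$. Put
$$p=3\mu-2q-\varepsilon,\qquad \ell=p+q'-f_3.$$
Since $f_1+f_2<2q$, we have $p<f_3$. Hence $\ell<q'<f_3$.

A seller for $X_1$ or $X_2$ has one unit, of cost $f_2$ and nominal price $q$. Its outside buyer has value $q$.

A seller for $X_3$ has two units, with costs $(f_3,\ell)$ and nominal prices $(p,q')$. Its profile is strictly increasing, so it lies in $\mathcal P_S$. Its surplus is zero if it sells no unit or both units, and is $p-f_3<0$ if it sells one. Its outside buyer has value $q'$, and so can take only the second unit.

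The first two units of a tuple buyer cannot use a unit of cost $f_3$. Each therefore carries a nominal price of at least $q>f_1\ge f_2$, so taking one or two units gives negative surplus. With three units there are three possibilities.

- Without the first unit from $X_3$, the surplus is at most $3\mu-3q<0$.
- With both units from $X_3$, it is $\varepsilon-(q'-q)<0$.
- With the first unit of each seller, it is $\varepsilon$.

For the third property, serve unit $j$ of each chosen tuple buyer with the first unit from $X_j$. Sell the second units from $X_3$ to the outside buyers.

In all three cases, the values come from a fixed finite set. The hardness is therefore strong. ∎

## B Additional Material for Section 5

We prove the hardness statements of Theorem 5.1. Both reductions start from 3-dimensional matching and use a fixed finite set of values. We may assume that every element lies in some triple.

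**Part (a).** Taking $\mathcal L=\emptyset$, Theorem 4.1(c) covers all cases but one. In the remaining case, $\mathcal P_B$ is monotone, and $\mathcal P_S$ is block-monotone but not 2-monotone. Then $\mathcal P_S$ admits a seller with costs $(g_1,g_2,g_3)$, where $g_3<g_1\le g_2$.

Create one such seller for each triple. For each element, create a one-unit buyer compatible with the triples that contain it. Buyers for $X_1$ and $X_2$ have value $g_2$. Buyers for $X_3$ have value $g_3$ and lower bound one.

A buyer for $X_3$ can take only the third unit of a seller. That seller must then sell its first two units to its other two buyers. So meeting all the bounds yields $n$ disjoint triples. Conversely, given such triples, selling unit $j$ of each to its buyer in $X_j$ is valid and meets the bounds.

**Part (b).** If $\mathcal P_S$ is not 2-monotone, part (a) already gives hardness with singleton sets. Otherwise $\mathcal P_B$ is not monotone, so it contains the profile $(1,2)$.

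Create a one-unit seller of cost $1$ for each element of $X_2$, and one of cost $2$ for each element of $X_3$. For each triple, create a buyer with values $(1,2)$, compatible with its two sellers. For each $x\in X_1$, the buyers whose triples contain $x$ form a group with lower bound two. These groups are disjoint.

To meet the bounds, all $2n$ units must be sold. A unit of cost $2$ can serve only a buyer's second unit. So $n$ buyers each receive both of their sellers' units, which exhausts the supply, and each group contains exactly one of these buyers. Their triples are disjoint. Conversely, any $n$ disjoint triples give a valid assignment that meets all the bounds. ∎
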